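\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}

\title{\bf Output Feedback Control of the One-Phase Stefan Problem\\ Knowing Only a Lower Bound on the Latent Heat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, an observer and an output feedback law are constructed for the one-dimensional one-phase Stefan problem with constant but unknown material parameters. The measurement consists of exact samples of the interface position. The only prior information is a positive lower bound, however crude, on the latent heat per unit volume. No bound on the diffusivity, the conductivity, or the initial temperature is used. For every setpoint that nonnegative heating can reach, the controller keeps the heat flux between zero and a prescribed limit, avoids overshoot, and exponentially stabilizes the interface and the ${\cal H}_1$-norm of the temperature. Its decay rate is the best that any nonnegative heat flux can achieve, even with the material and the state known. The design rests on a Harnack inequality for the interface, which turns three samples into a guaranteed lower bound on the diffusivity. We also show that sampled-data controllers cannot solve this problem without the bound on the latent heat, or with measurement errors of a fixed size.
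\end{abstract}

\section{Introduction}
Melting and solidification govern processes such as steel casting, crystal growth, and latent heat storage. Their basic model is the Stefan problem \cite{Gupta03}, in which a heat equation is posed on an interval whose end point moves with the heat flux that reaches it. When the actuator can only heat, melting is irreversible. Any excess of heat carries the interface past its setpoint for good.

Feedback laws based on the enthalpy of the system were introduced in \cite{Petrus12}, and a backstepping state feedback was given in \cite{Koga16a}. Koga, Diagne, and Krstic \cite{Koga16} obtained exponential stability by output feedback. Their design uses the position and the velocity of the interface, the values of all material parameters, and an upper bound on the initial temperature, which also restricts the setpoint. The journal version \cite{Koga19} keeps these requirements, and shows that the state feedback tolerates parameter errors in an explicit set. Later model-based designs include sampled-data state feedback \cite{Koga21}, event-triggered output feedback under the same requirements as \cite{Koga19} in \cite{Rathnayake22}, output feedback from boundary temperatures \cite{Petrus23}, and safe control with actuator dynamics or second-order interface dynamics \cite{KogaCBF,Koga26}. The identification of conductivity and latent heat was studied in \cite{Hoffmann86}. Safe adaptive control of a parabolic PDE--ODE cascade was recently achieved in \cite{Jiang26}, by state feedback on a fixed domain, with known diffusivity and known two-sided bounds on the uncertain parameters. We know of no earlier non-overshooting design for the Stefan problem that uses only the interface position when the diffusivity and the initial temperature are completely unknown.

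In this paper, we give such a design, assuming exact samples and a known lower bound on the latent heat per unit volume. The difficulty is that a slow interface has two explanations. The liquid may be almost at the melting temperature, or it may conduct poorly and hold a large amount of heat that has not yet arrived. Heating is necessary in the first case and causes overshoot in the second. We prove that the interface cannot slow down sharply until heat has had time to cross the whole liquid. An observed slowdown therefore certifies a lower bound on the diffusivity, and with it an upper bound on the heat still stored. The resulting controller is given by a few scalar formulas and solves no PDE.

The design borrows the use of the energy balance from \cite{Petrus12,Koga16a} and heating by rectangular pulses from the open-loop law in \cite{Koga19}. The observer uses Aitken's extrapolation \cite{Aitken26} and returns guaranteed intervals, as in set-membership estimation \cite{Schweppe68}. The representation of a free boundary by Brownian hitting probabilities is also known; see \cite{Delarue22} for the supercooled problem. The new ingredients are the Harnack inequality of Proposition \ref{prop:harnack}, the parameter-free error bound of the observer, and the closed-loop analysis.

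Section \ref{sec:model} describes the model and Section \ref{sec:known} recalls the result of \cite{Koga16}. Section \ref{sec:main} presents the observer, the controller, and the main theorems. The Harnack inequality and the observer are analyzed in Section \ref{sec:harnack}. Sections \ref{sec:constraints} and \ref{sec:stability} establish the physical constraints and exponential stability. Section \ref{sec:necessity} proves the impossibility results, and Section \ref{sec:conclusion} concludes.

\section{Description of the Physical Process}\label{sec:model}
The liquid occupies $[0,s(t)]$. The solid beyond $s(t)$ is at the melting temperature $T_m$ and is taken long enough never to melt completely. Under a heat flux $q_c$ at $x=0$, the liquid temperature $T$ and the interface obey
\begin{align}
T_t(x,t)&=\alpha T_{xx}(x,t),\qquad 0<x<s(t),\label{eq:pde}\\
-kT_x(0,t)&=q_c(t),\qquad T(s(t),t)=T_m,\\
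\dot s(t)&=-\beta T_x(s(t),t),\label{eq:ode}
\end{align}
with $T(\cdot,0)=T_0$ and $s(0)=s_0$. Here $\alpha=k/(\rho C_p)$ and $\beta=k/(\rho\Delta H^*)$, where the conductivity $k$, density $\rho$, heat capacity $C_p$, and latent heat $\Delta H^*$ are positive constants. The latent heat per unit volume is
\[
\gamma:=\rho\Delta H^*=k/\beta .
\]

\begin{assum}\label{as:data}
We have $s_0>0$, $T_0\in{\cal H}_1(0,s_0)$, and $0\le T_0(x)-T_m\le H(s_0-x)$ for some constant $H$, which need not be known.
\end{assum}

An input is called \emph{admissible} if it is nonnegative, locally bounded, and piecewise continuous. We use the following classical facts.

\begin{lem}\label{lem:wp}
Under Assumption \ref{as:data}, for every admissible input, \eqref{eq:pde}--\eqref{eq:ode} has a unique classical solution for all $t\ge0$, and
\begin{equation}\label{eq:valid}
T(x,t)\ge T_m,\qquad 0\le\dot s(t)\le\beta\max\Big\{H,\ \sup_{[0,t]}q_c/k\Big\}.
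\end{equation}
On every open time interval where $q_c$ is constant, $s$ is smooth and $T$ is smooth up to both boundaries. If $q_c$ is piecewise constant, then $t\mapsto\|T_x(\cdot,t)\|_{{\cal L}_2}$ is continuous on $[0,\infty)$.
\end{lem}

Existence, uniqueness, and the signs in \eqref{eq:valid} are proved in \cite{Cannon71}, and smoothness at the interface in \cite{Schaeffer76}. The upper bound in \eqref{eq:valid} follows by comparing $T-T_m$ on $[0,t]$ with a multiple of $s(t)-x$. For the last statement, set $\xi=x/s(t)$ and subtract $q_c(s(t)-x)/k$ from $T-T_m$ on each interval of constant flux. This gives a linear parabolic problem with bounded coefficients, bounded source, and homogeneous boundary conditions, whose solution is continuous in time with values in ${\cal H}_1$.

We work with the dimensionless temperature $u=\frac{\beta}{\alpha}(T-T_m)\ge0$, which satisfies
\begin{equation}\label{eq:u}
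u_t=\alpha u_{xx},\qquad -\alpha u_x(0,t)=q_c(t)/\gamma,\qquad u(s(t),t)=0,\qquad \dot s(t)=-\alpha u_x(s(t),t).
\end{equation}
The heat stored in the liquid and the total energy, both expressed as lengths, are
\[
r(t)=\int_0^{s(t)}u(x,t)\,dx,\qquad E(t)=s(t)+r(t).
\]
Integrating \eqref{eq:u} in space gives the energy balance
\begin{equation}\label{eq:energy}
\dot E(t)=q_c(t)/\gamma .
\end{equation}
For a length $b>0$ and the setpoint $s_r>0$, we write
\[
\mu_b=\frac{\pi^2\alpha}{4b^2},\qquad \mu=\mu_{s_r},\qquad
\Psi(t)=\|T(\cdot,t)-T_m\|_{{\cal H}_1(0,s(t))}^2+(s(t)-s_r)^2 .
\]

\section{Output Feedback Control with Known Parameters}\label{sec:known}
The design of \cite{Koga16} runs a copy $\hat T$ of the heat equation, corrected by the measured velocity $\dot s$ through a backstepping gain with parameter $\lambda>0$. It applies
\[
q_c(t)=-ck\Big(\frac1\alpha\int_0^{s(t)}(\hat T(x,t)-T_m)\,dx+\frac{s(t)-s_r}{\beta}\Big),\qquad c>0 .
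\]
The constants $\alpha,\beta,k,H$ must be known. The main theorem of \cite{Koga16} assumes compatible initial data and, for some $\hat H>H$,
\begin{equation}\label{eq:old}
\hat T(x,0)=T_m+\hat H(s_0-x),\qquad \lambda<\frac{4\alpha}{s_0^2}\Big(1-\frac{H}{\hat H}\Big),\qquad s_r>s_0+\frac{\beta s_0^2}{2\alpha}\hat H .
\end{equation}
Then $q_c>0$, $s<s_r$, and $\Psi+\|T-\hat T\|_{{\cal H}_1}^2$ decays exponentially. The exponent obtained there is $\min\{\alpha/(8s_r^2),c,2\lambda\}$. Overshoot is excluded because $\hat T$ stays above $T$, and the proof of this ordering uses both the exact model and the bound $H$.

We replace \eqref{eq:old} by the single condition
\begin{equation}\label{eq:feasible}
s_r\ \ge\ E(0)=s_0+\frac\beta\alpha\int_0^{s_0}(T_0(x)-T_m)\,dx .
\end{equation}
Its strict form is the condition for full-state feedback in \cite{Koga16a}, and follows from \eqref{eq:old}.

\section{Control and Estimation Problem Statement and Main Results}\label{sec:main}
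\subsection{Problem Statement}
The controller is given a setpoint $s_r$, a sampling period $h>0$, and a flux limit $\bar q>0$. It can read the exact value of $s$ at multiples of $h$. It must achieve $s(t)\to s_r$ and $T\to T_m$ under the physical constraints
\begin{equation}\label{eq:constraints}
0\le q_c(t)\le\bar q,\qquad T(x,t)\ge T_m,\qquad \dot s(t)\ge0,\qquad s(t)\le s_r .
\end{equation}
Its only quantitative information on the plant is the following.

\begin{assum}\label{as:gamma}
A number $\gamma_0$ with $0<\gamma_0\le\gamma$ is known.
\end{assum}

\subsection{Observer Design}
Suppose that $q_c=0$ on $[t_0,t_0+12\tau)$ for some $\tau>0$, so that $E$ is constant there. Let $Y_j=s(t_0+j\tau)$. The observer computes an interval $[E^-,E^+]$ from the five samples $Y_1,Y_2,Y_{10},Y_{11},Y_{12}$.

If $Y_2=Y_1$, set $E^-=E^+=Y_1$. Otherwise, let
\begin{equation}\label{eq:theta}
\theta=\frac{Y_1^2}{Y_{12}^2}\,\ln\frac{Y_2-Y_1}{500\,(Y_{12}-Y_2)} .
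\end{equation}
If $\theta<2$, set $E^-=0$ and $E^+=\infty$. If $\theta\ge2$, set
\begin{equation}\label{eq:observer}
E^\pm=Y_{12}+\frac{(Y_{12}-Y_{11})^2}{2Y_{11}-Y_{10}-Y_{12}}\ \pm\ (Y_{12}-Y_2)\Big(e^{-70\theta}+1-\frac{Y_2}{Y_{12}}\Big).
\end{equation}
No material parameter appears in these formulas.

\begin{thm}\label{thm:observer}
Let $\alpha,\beta,k>0$ be arbitrary, let Assumption \ref{as:data} hold, and let $q_c$ be an admissible input that vanishes on $[t_0,t_0+12\tau)$. Then the observer is well defined and
\begin{equation}\label{eq:enclosure}
E^-\le E(t_0)\le E^+ .
\end{equation}
If moreover $E(t_0)\le s_r$ and $\mu\tau\ge80$, then, with $z=s_r-s(t_0)$,
\begin{equation}\label{eq:width}
E^+-E^-\le4z\,e^{-2\mu\tau}\Big(e^{-63\mu\tau}+\frac z{s_r}\Big).
\end{equation}
\end{thm}

\subsection{Output Feedback Control}
Divide time into cycles $[t_n,t_{n+1})$, $n\ge1$, where
\[
t_1=0,\qquad \tau_n=nh,\qquad t_{n+1}=t_n+13\tau_n .
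\]
Each cycle consists of an observation phase and a heating phase:
\begin{equation}\label{eq:control}
q_c(t)=\begin{cases}0,& t_n\le t<t_n+12\tau_n,\\ Q_n/\tau_n,& t_n+12\tau_n\le t<t_{n+1}.\end{cases}
\end{equation}
Let $E_n^\pm$ be the output of the observer for $t_0=t_n$ and $\tau=\tau_n$. With $y_+=\max\{y,0\}$, the heat delivered in cycle $n$ is
\begin{equation}\label{eq:dose}
Q_n=\min\big\{\bar q\,\tau_n,\ \hat\gamma_n\,(s_r-E_n^+)_+\big\}.
\end{equation}
The estimate of the latent heat starts at $\hat\gamma_1=\gamma_0$ and is updated by
\begin{equation}\label{eq:update}
\hat\gamma_n=\max\Big\{\hat\gamma_{n-1},\ \frac{Q_{n-1}}{E_n^+-E_{n-1}^-}\Big\},\qquad n\ge2,
\end{equation}
where the quotient is read as zero if $Q_{n-1}=0$ or $E_n^+=\infty$.

\begin{thm}\label{thm:main}
Let $\alpha,\beta,k,h,\bar q,s_r>0$ be arbitrary and let Assumptions \ref{as:data} and \ref{as:gamma} hold. The plant \eqref{eq:pde}--\eqref{eq:ode} with the controller \eqref{eq:control}--\eqref{eq:update}, driven by exact samples, has a unique solution for all $t\ge0$.
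\begin{enumerate}
\item[(i)] If the setpoint satisfies \eqref{eq:feasible}, then the constraints \eqref{eq:constraints} hold for all time, with $s(t)<s_r$ if $s_0<s_r$, and
\begin{equation}\label{eq:decay}
\Psi(t)\le M\,\Psi(0)\exp\Big(-\frac{\pi^2\alpha}{2s_r^2}\,t\Big),\qquad t\ge0 .
\end{equation}
The constant $M$ depends on $\alpha,\beta,k,\gamma_0,h,\bar q,s_r$, but not on $T_0$, $s_0$, or $H$.
\item[(ii)] If \eqref{eq:feasible} fails, then $q_c\equiv0$ and $s(t)\to E(0)$.
\end{enumerate}
\end{thm}

By (ii), the user need not verify \eqref{eq:feasible}. When overshoot is unavoidable, the controller adds nothing to it.

The next theorem shows in what sense Theorem \ref{thm:main} is sharp. A \emph{sampled-data controller} is any rule that assigns to the readings at times $0,h,\dots,jh$ an admissible flux on $[jh,(j+1)h)$.

\begin{thm}\label{thm:sharp}
Fix $0<s_0<s_r$ and $h>0$, and consider initial data satisfying Assumption \ref{as:data}.
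\begin{enumerate}
\item[(i)] If an admissible input gives $s(t)\to s_r$, then \eqref{eq:feasible} holds and $\limsup_{t\to\infty}e^{\mu t}(s_r-s(t))>0$. Thus neither the setpoint range nor the exponent $2\mu$ in \eqref{eq:decay} can be improved with nonnegative flux.
\item[(ii)] Fix $\alpha$, $\beta$, and $T_0\equiv T_m$. No sampled-data controller gives $s(t)\to s_r$ for every $\gamma>0$.
\item[(iii)] Fix $\beta$, $k$, and $\epsilon>0$, and let the readings carry arbitrary errors of size at most $\epsilon$. Suppose that a sampled-data controller guarantees $s\le s_r$ for all such errors, all $\alpha>0$, and all $T_0$ satisfying \eqref{eq:feasible}. Then, for $T_0\equiv T_m$ and zero errors, it never moves the interface.
\end{enumerate}
\end{thm}

\begin{remark}
Theorem \ref{thm:main} removes from the result of \cite{Koga16} the knowledge of $\alpha,\beta,k,H$, the velocity measurement, and the restrictions \eqref{eq:old}. It also allows sampling and saturation. There are two costs. The flux is nonnegative rather than strictly positive, which suffices for \eqref{eq:valid}. The controller may also wait a long time before it heats, so $M$ can be very large. The exponent is optimal, but we make no such claim for the transient.
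\end{remark}

\begin{remark}
The observer estimates the energy because the temperature is not identifiable here. For any $K>0$, replacing $(k,\beta,T-T_m)$ by $(k/K,\beta/K,K(T-T_m))$ changes neither the input nor the output. The term $\|T-\hat T\|_{{\cal H}_1}^2$ in the norm of \cite{Koga16} obeys the bound \eqref{eq:decay} with the trivial choice $\hat T\equiv T_m$.
\end{remark}

\section{A Harnack Inequality for the Moving Boundary}\label{sec:harnack}
\subsection{Representation of the Interface}
Under $\PP_x$, let $W_t=x+\sqrt{2\alpha}\,B_t$, where $B$ is a standard Brownian motion. The process $|W|$ is strong Markov. Let $\sigma_b=\inf\{t\ge0:|W_t|\ge b\}$. For $0\le x\le b$ and $t>0$, separation of variables gives
\[
S_b(x,t):=\PP_x(\sigma_b>t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\mu_bt}\cos\frac{(2j+1)\pi x}{2b}.
\]
The terms with $j\ge1$ add up to at most $\frac4{3\pi}e^{-9\mu_bt}/(1-e^{-16\mu_bt})$ in absolute value. Hence
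\begin{align}
\Big|S_b(x,t)-\frac4\pi e^{-\mu_bt}\cos\frac{\pi x}{2b}\Big|&\le\frac12e^{-9\mu_bt}&&\text{if }\mu_bt\ge\tfrac12,\label{eq:firstmode}\\
S_b(x,t)&\le2e^{-\mu_bt}&&\text{for all }t\ge0,\label{eq:Sbound}
\end{align}
where \eqref{eq:Sbound} is trivial for $\mu_bt<\frac12$.

\begin{lem}\label{lem:rep}
Let $q_c$ be admissible.
\begin{enumerate}
\item[(a)] Suppose that $q_c=0$ on $[t_0,t_0+t)$, and let $\sigma=\inf\{t'\ge0:|W_{t'}|\ge s(t_0+t')\}$. Then
\begin{equation}\label{eq:rep}
s(t_0+t)-s(t_0)=r(t_0)-r(t_0+t)=\int_0^{s(t_0)}u(x,t_0)\,\PP_x(\sigma\le t)\,dx .
\end{equation}
\item[(b)] If $s\le b$ on $[t_0,t]$, then
\begin{equation}\label{eq:rbound}
r(t)\le2e^{-\mu_b(t-t_0)}r(t_0)+\frac1\gamma\int_{t_0}^tS_b(0,t-t')\,q_c(t')\,dt' .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(a) Take $t_0=0$. The even extension of $u$ solves the heat equation for $|x|<s$ and vanishes for $|x|=s$. Extend it by zero outside. The Feynman--Kac formula gives
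\[
u(y,t)=\mathbb E_y\big[u(W_t,0);\ |W_{t'}|<s(t-t')\text{ for all }t'\le t\big].
\]
Integrate over $y\in\mathbb R$ and reverse time, using that Brownian motion is reversible with respect to Lebesgue measure. This yields $r(t)=\int_0^{s(0)}u(x,0)\PP_x(\sigma>t)\,dx$. Since $s+r$ is constant, \eqref{eq:rep} follows.

(b) The function $\phi(x,t')=S_b(x,t-t')\ge0$ solves $\phi_{t'}+\alpha\phi_{xx}=0$ with $\phi_x(0,t')=0$. By \eqref{eq:u},
\[
\frac d{dt'}\int_0^{s(t')}u\phi\,dx=\frac{q_c}\gamma\,\phi(0,t')-\dot s\,\phi(s(t'),t')\le\frac{q_c}\gamma\,\phi(0,t').
\]
Integrate over $(t_0,t)$ and use \eqref{eq:Sbound}.
\end{proof}

In \eqref{eq:rep} we have $0<\PP_x(\sigma\le t)<1$ for $0\le x<s(t_0)$ and $t>0$. So, while the heater is off,
\begin{equation}\label{eq:dichotomy}
\text{either $r\equiv0$ and $s$ is constant,\quad or $r>0$ throughout and $s$ is strictly increasing.}
\end{equation}

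\subsection{The Harnack Inequality}
The first step is to show that heat cannot concentrate next to the interface. We use the classical fact that $2\alpha t\,\partial_x+x$ commutes with the heat operator.

\begin{lem}\label{lem:gradient}
Suppose that $q_c=0$ on $[0,2\tau)$, and let $a=s(\tau)$. Then $u(x,\tau)\exp\frac{(a-x)^2}{4\alpha\tau}$ is nonincreasing in $x\in[0,a]$.
\end{lem}
\begin{proof}
For $0<\epsilon<\tau$, the function $Z=2\alpha(t-\epsilon)u_x-(a-x)u$ solves $Z_t=\alpha Z_{xx}$ for $\epsilon\le t\le\tau$. At $t=\epsilon$ and at $x=0$ it equals $-(a-x)u\le0$. At $x=s(t)$ it equals $-2(t-\epsilon)\dot s\le0$. The maximum principle gives $Z\le0$. Letting $\epsilon\to0$, we obtain $2\alpha\tau u_x(x,\tau)\le(a-x)u(x,\tau)$, which is the claim.
\end{proof}

\begin{prop}\label{prop:harnack}
Let Assumption \ref{as:data} hold, let the admissible input $q_c$ vanish on $[t_0,t_0+12\tau)$, and let $Y_j=s(t_0+j\tau)$. Then
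\begin{equation}\label{eq:harnack}
Y_{12}-Y_2\ \ge\ \frac1{500}\exp\Big(-\frac{\pi^2\alpha\tau}{4Y_1^2}\Big)\,(Y_2-Y_1).
\end{equation}
\end{prop}

No smallness of the temperature or of the interface speed is assumed.

\begin{proof}
Shift $t_0$ to $0$, and measure time in units of $\tau$ and length in units of $\sqrt{2\alpha\tau}$. This preserves the form of \eqref{eq:u} and \eqref{eq:harnack}, so we may take $\tau=1$ and $\alpha=\frac12$. Then $W$ is a standard Brownian motion started at $x$. Let $G(y)$ be the probability that a standard normal variable exceeds $y$. By the reflection principle,
\begin{equation}\label{eq:reflection}
2G\Big(\frac{y-x}{\sqrt t}\Big)\le\PP_x(\sigma_y\le t)\le4G\Big(\frac{y-x}{\sqrt t}\Big),\qquad 0\le x\le y .
\end{equation}
Put $a=Y_1$, $b=Y_{12}$, $d_1=Y_2-Y_1$, $d_2=Y_{12}-Y_2$, and $D=Y_2-Y_0\ge d_1$. If $d_2\ge d_1/500$, there is nothing to prove. We therefore assume $d_2<d_1/500$. Then $D>0$ and $b-Y_0\le1.002D$.

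\emph{Step 1: the interface moves by at most a few diffusion lengths.}
We use \eqref{eq:rep} with initial time $0$. Let
\[
m=\int_0^{Y_0}u(x,0)\,\PP_x(\sigma_{Y_0}\le2)\,dx,\qquad y=Y_0+0.8D,
\]
and choose $t^*\in(0,2)$ with $s(t^*)=y$. The event $t^*<\sigma\le2$ implies $\sigma_y\le2$, and a path must pass through $Y_0$ to reach $y$. The strong Markov property at $\sigma_{Y_0}$ gives
\[
0.2D=s(2)-s(t^*)\le m\,\PP_{Y_0}(\sigma_y\le2)\le4m\,G\big(0.8D/\sqrt2\big).
\]
In particular $m>0$. On the other hand, $\sigma_b\le12$ implies $\sigma\le12$, so
\[
1.002D\ge b-Y_0\ge m\,\PP_{Y_0}(\sigma_b\le10)\ge2m\,G\big(1.002D/\sqrt{10}\big).
\]
The function $e^{\xi^2/2}G(\xi)=(2\pi)^{-1/2}\int_0^\infty e^{-\xi\zeta-\zeta^2/2}d\zeta$ is decreasing. Dividing the last two displays, we find
\[
10.02\ge\frac{G(1.002D/\sqrt{10})}{G(0.8D/\sqrt2)}\ge\exp\Big(\frac{D^2}2\Big(\frac{0.8^2}{2}-\frac{1.002^2}{10}\Big)\Big)\ge e^{0.1097D^2}.
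\]
Hence $D<4.59$, and
\begin{equation}\label{eq:travel}
b-a\le1.002D<4.6 .
\end{equation}

\emph{Step 2: a path can be delayed by one unit of time at a controlled cost.}
Let $\ell=\min\{a,1\}$, $x^*=a-\ell/2$, and $I=[a-\ell,x^*]$. Let $x\in I$. Apply optional stopping to the martingale
\[
e^{\pi^2t/(8\ell^2)}\cos\frac{\pi(W_t-a+\ell)}{2\ell}.
\]
It shows that $W$ stays in $(a-2\ell,a)$ during $[0,1]$ with probability at least $2^{-1/2}e^{-\pi^2/(8\ell^2)}$. This interval lies in $(-a,a)$. So on this event $\sigma_a>1$, and $0<b-|W_1|\le6.6$ by \eqref{eq:travel}. By \eqref{eq:reflection}, $|W|$ then reaches $b$ within $9$ further units of time with conditional probability at least $2G(2.2)>0.0278$. Since $\ell^{-2}\le1+a^{-2}$ and $e^{-\pi^2/8}>0.291$,
\begin{equation}\label{eq:delay}
\PP_x(\sigma_a>1,\ \sigma_b\le10)\ge p:=0.0057\,e^{-\pi^2/(8a^2)},\qquad x\in I .
\end{equation}
Define $\Pi(x)=\PP_x(\sigma_a>1,\ \sigma_b\le11)$. Then $\Pi\ge p$ on $I$. For $0\le x\le x^*$, the strong Markov property at $\sigma_{x^*}$ and \eqref{eq:delay} give
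\begin{equation}\label{eq:delay2}
\Pi(x)\ge p\,\PP_x(\sigma_{x^*}\le1)\ge p\,\PP_x(\sigma_a\le1).
\end{equation}

\emph{Step 3: comparison of the increments.}
Now use \eqref{eq:rep} with initial time $1$, and write $v=u(\cdot,1)$. Here $\sigma\ge\sigma_a$, and $\sigma_b\le11$ implies $\sigma\le11$. Therefore
\[
d_2=\int_0^av(x)\,\PP_x(1<\sigma\le11)\,dx\ge\int_0^av\,\Pi\,dx,\qquad
d_1\le\int_0^{x^*}v(x)\,\PP_x(\sigma_a\le1)\,dx+\int_{x^*}^av\,dx .
\]
By \eqref{eq:delay2}, the integral over $[0,x^*]$ is at most $d_2/p$. Lemma \ref{lem:gradient} gives $v(x)\le e^{3/8}v(x-\ell/2)$ for $x\in[x^*,a]$, so
\[
\int_{x^*}^av\,dx\le e^{3/8}\int_Iv\,dx\le e^{3/8}d_2/p .
\]
Thus $d_1\le2.46\,d_2/p\le500\,e^{\pi^2/(8a^2)}d_2$, which is \eqref{eq:harnack}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:observer}}
Write $E=E(t_0)$ and $r_j=r(t_0+j\tau)$, so that $Y_j=E-r_j$. If $Y_2=Y_1$, then $E=Y_1$ by \eqref{eq:dichotomy}, and both claims hold. Otherwise the $Y_j$ are strictly increasing, so $\theta$ is well defined. In this proof we set $a=Y_2$ and $b=Y_{12}$. Proposition \ref{prop:harnack} says exactly that
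\begin{equation}\label{eq:certificate}
\theta\le\mu_b\tau .
\end{equation}

\emph{Proof of \eqref{eq:enclosure}.} We may assume $\theta\ge2$. By \eqref{eq:rbound} and \eqref{eq:certificate}, $r_{12}\le2e^{-20}r_2$ and $r_{11}\le2e^{-2}r_{10}$. Since $r_2-r_{12}=b-a$, this gives
\begin{equation}\label{eq:ratios}
r_2\le1.01\,(b-a),\qquad r_{11}\le r_{10}/3 .
\end{equation}
Let $j\in\{10,11,12\}$, $t=(j-2)\tau$, and $v=u(\cdot,t_0+2\tau)$. Then $\mu_bt\ge8\theta\ge16$. The interface lies in $[a,b]$ during $[t_0+2\tau,t_0+12\tau]$, so \eqref{eq:rep} yields
\begin{equation}\label{eq:sandwich}
\int_0^av(x)S_a(x,t)\,dx\le r_j\le\int_0^av(x)S_b(x,t)\,dx .
\end{equation}
For $x\le a\le y\le b$, let $f(y)=\frac4\pi e^{-\mu_yt}\cos\frac{\pi x}{2y}$ and $\nu=\mu_yt\ge16$. Since $b/y=\sqrt{\nu/(\mu_bt)}\le\sqrt\nu/4$,
\[
|f'(y)|\le\frac4{\pi y}\Big(2\nu+\frac\pi2\Big)e^{-\nu}\le\frac{\sqrt\nu}{\pi b}\Big(2\nu+\frac\pi2\Big)e^{-\nu}\le\frac1{100\,b}.
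\]
Define the positive geometric sequence
\[
\bar r_j=\frac4\pi e^{-\mu_b(j-2)\tau}\int_0^av(x)\cos\frac{\pi x}{2b}\,dx .
\]
Combining \eqref{eq:firstmode}, \eqref{eq:sandwich}, and the bound on $f'$, we obtain
\begin{equation}\label{eq:geometric}
|r_j-\bar r_j|\le\varepsilon:=r_2\Big(\frac12e^{-72\theta}+\frac{b-a}{100\,b}\Big),\qquad j=10,11,12 .
\end{equation}

Consider $F(d,d')=d'^2/(d-d')$ on the convex set ${\cal K}=\{d>0,\ 0\le d'\le d/2\}$. There $|\partial_dF|\le1$ and $|\partial_{d'}F|\le3$. By \eqref{eq:ratios}, the pair
\[
(d,d')=(Y_{11}-Y_{10},\,Y_{12}-Y_{11})=(r_{10}-r_{11},\,r_{11}-r_{12})
\]
lies in ${\cal K}$. Hence the first quotient in \eqref{eq:observer} is well defined, and it equals $F(d,d')$. The pair $(\bar r_{10}-\bar r_{11},\bar r_{11}-\bar r_{12})$ also lies in ${\cal K}$, and $F$ takes the value $\bar r_{12}$ there. By \eqref{eq:geometric} and \eqref{eq:ratios},
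\[
|F(d,d')-r_{12}|\le2\varepsilon+6\varepsilon+\varepsilon\le(b-a)\Big(e^{-70\theta}+\frac{b-a}b\Big),
\]
where we used $4.55\,e^{-2\theta}<1$. Since $E=Y_{12}+r_{12}$, this is \eqref{eq:enclosure}.

\emph{Proof of \eqref{eq:width}.} Let $\kappa=2e^{-\mu\tau}\le2e^{-80}$. Since $s\le E\le s_r$, \eqref{eq:rbound} gives $r_1\le\kappa r_0\le\kappa E$ and $r_2\le\kappa r_1$. Consequently
\[
\frac{Y_1}{Y_{12}}\ge\frac{E-r_1}{E}\ge1-\kappa,\qquad
\frac{Y_2-Y_1}{Y_{12}-Y_2}\ge\frac{r_1-r_2}{r_2}\ge\frac{1-\kappa}\kappa\ge\frac{e^{\mu\tau}}4 .
\]
As $\mu\tau\ge80$ and $\ln2000<7.61$, it follows that
\[
\theta\ge(1-\kappa)^2(\mu\tau-\ln2000)\ge0.9\,\mu\tau>2 .
\]
Moreover $Y_{12}-Y_2\le r_2\le2e^{-2\mu\tau}r_0\le2e^{-2\mu\tau}z$, and $1-Y_2/Y_{12}\le1-Y_0/s_r=z/s_r$. Inserting these three bounds in \eqref{eq:observer} gives \eqref{eq:width}. \qed

\section{Physical Constraints}\label{sec:constraints}
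We begin with a property of all non-overshooting trajectories.

\begin{lem}\label{lem:lower}
Suppose that an admissible input gives $s(t)\le s_r$ for all $t\ge0$. Then $E(t)\le s_r$ for all $t\ge0$. If also $s_0<s_r$, there is $c_0>0$ such that
\begin{equation}\label{eq:lower}
s_r-s(t)\ge c_0\exp\Big(-\int_0^t\mu_{s(t')}\,dt'\Big),\qquad t\ge0 .
\end{equation}
\end{lem}
\begin{proof}
Use \eqref{eq:rbound} with $b=s_r$, together with $S_b\le1$ and \eqref{eq:energy}. For $t\ge t_0$ this gives $r(t)\le2e^{-\mu(t-t_0)}r(t_0)+E(t)-E(t_0)$, that is,
\[
E(t_0)\le s(t)+2e^{-\mu(t-t_0)}r(t_0).
\]
Letting $t\to\infty$ proves $E(t_0)\le s_r$.

Next, let $m(t)=\int_0^{s(t)}u(x,t)\cos\frac{\pi x}{2s(t)}\,dx$. The weight is nondecreasing in $t$ and vanishes at the interface. Two integrations by parts therefore give $\dot m\ge q_c/\gamma-\mu_{s(t)}m$. The function $\Phi=s_r-E+m$ satisfies $m\le\Phi\le s_r-s$ and
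\[
\dot\Phi\ge-\mu_{s(t)}m\ge-\mu_{s(t)}\Phi .
\]
If $s_0<s_r$, then $E(0)<s_r$ or $r(0)>0$, and in both cases $\Phi(0)>0$. So \eqref{eq:lower} holds with $c_0=\Phi(0)$.
\end{proof}

\begin{prop}\label{prop:safe}
Under Assumptions \ref{as:data} and \ref{as:gamma}, the closed-loop system has a unique global solution, and
\[
\gamma_0\le\hat\gamma_n\le\gamma,\qquad E(t)\le\max\{E(0),s_r\}
\]
for all $n\ge1$ and $t\ge0$. If \eqref{eq:feasible} holds, then so does \eqref{eq:constraints}, with $s(t)<s_r$ when $s_0<s_r$. If \eqref{eq:feasible} fails, then $q_c\equiv0$ and $s(t)\to E(0)$.
\end{prop}
\begin{proof}
We construct the solution cycle by cycle. The flux is piecewise constant with values in $[0,\bar q]$, so Lemma \ref{lem:wp} applies. Let $E_n=E(t_n)$. If $Q_{n-1}>0$, then \eqref{eq:enclosure} and \eqref{eq:energy} give
\[
E_n^+-E_{n-1}^-\ge E_n-E_{n-1}=Q_{n-1}/\gamma>0 .
\]
Thus \eqref{eq:update} is well defined, and $\gamma_0\le\hat\gamma_n\le\gamma$ by induction. By \eqref{eq:dose} and \eqref{eq:enclosure},
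\[
E_{n+1}=E_n+Q_n/\gamma\le E_n+(s_r-E_n)_+=\max\{E_n,s_r\}.
\]
Since $E$ is nondecreasing and $t_n\to\infty$, the bound on $E(t)$ follows.

Under \eqref{eq:feasible} we get $s\le E\le s_r$. The strict inequality follows from \eqref{eq:lower}, and the remaining constraints from \eqref{eq:valid}. If $E(0)>s_r$, then $E$ is constant and $q_c\equiv0$. In that case \eqref{eq:rbound} with $b=E(0)$ gives $r(t)\to0$.
\end{proof}

\section{Exponential Stability}\label{sec:stability}
It remains to prove \eqref{eq:decay}, so we assume \eqref{eq:feasible}. The letter $C$ denotes constants that depend only on $\alpha,\beta,k,\gamma_0,h,\bar q,s_r$. Set
\[
z(t)=s_r-s(t),\qquad z_n=z(t_n),\qquad \Delta_n=s_r-E_n,\qquad w_n=E_n^+-E_n^- .
\]
By Proposition \ref{prop:safe}, $0\le r(t)\le z(t)$ and $0\le\Delta_n\le z_n\le s_r$. Both $\Delta_n$ and $z_n$ are nonincreasing. Let $n_0$ be the least integer with $\mu hn_0\ge80$ and $\bar qhn_0\ge\gamma s_r$. For $n\ge n_0$, the estimate \eqref{eq:width} applies in cycle $n$, and the saturation in \eqref{eq:dose} is inactive.

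\subsection{Convergence of the Energy}
We do not need $\hat\gamma_n$ to converge to $\gamma$. A pulse that is large compared with the observer error identifies $\gamma$ accurately, and a small pulse means that little energy is missing. The next lemma covers both cases.

\begin{lem}\label{lem:twostep}
For $n\ge n_0$, we have $\Delta_{n+2}\le\dfrac{2\gamma}{\gamma_0}(w_n+w_{n+1})$.
\end{lem}
\begin{proof}
Let $\eta=\gamma_0/\gamma$, $\eta_j=\hat\gamma_j/\gamma\in[\eta,1]$, and $\omega=w_n+w_{n+1}$. For $j\ge n_0$, the inequality $E_j^+\le E_j+w_j$ gives
\begin{equation}\label{eq:progress}
p_j:=Q_j/\gamma=\Delta_j-\Delta_{j+1}\ge\eta_j(\Delta_j-w_j).
\end{equation}
In particular, $\Delta_n\le(p_n+\omega)/\eta$. If $p_n=0$, this proves the claim.

If $p_n>0$, then $E_{n+1}^+-E_n^-\le p_n+\omega$, so \eqref{eq:update} gives $\eta_{n+1}\ge p_n/(p_n+\omega)$. By \eqref{eq:progress} with $j=n+1$,
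\[
\Delta_{n+2}\le(1-\eta_{n+1})\Delta_{n+1}+w_{n+1}\le\frac\omega{p_n+\omega}\,\Delta_n+\omega\le\frac{2\omega}\eta . \qedhere
\]
\end{proof}

Lemma \ref{lem:twostep} and \eqref{eq:width} yield
\begin{equation}\label{eq:deficit}
\Delta_{n+2}\le Cz_n\,e^{-2\mu hn}\Big(e^{-63\mu hn}+\frac{z_n}{s_r}\Big),\qquad n\ge n_0 .
\end{equation}
Applying \eqref{eq:rbound} to the observation phase of cycle $n+2$, we then obtain
\[
z_{n+3}\le\Delta_{n+2}+r(t_{n+2}+12\tau_{n+2})\le\Delta_{n+2}+2e^{-12\mu hn}z_n\le Ce^{-2\mu hn}z_n .
\]
Hence there is $n_1$, independent of the initial data, such that $z_{n+3}\le e^{-189\mu h}z_n$ for $n\ge n_1$. It follows that $z_n\le Ce^{-63\mu hn}$ for all $n$. Using this inside the parentheses of \eqref{eq:deficit} gives
\begin{equation}\label{eq:deficit2}
\Delta_{n+2}\le Ce^{-65\mu hn}z_n,\qquad n\ge n_0 .
\end{equation}

\subsection{Convergence of the Interface}
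Define the nondecreasing sequence
\[
R_n=z(0)+\sum_{j=1}^n\Delta_je^{\mu t_{j+1}} .
\]
The heat delivered in cycle $j$ is at most $\gamma\Delta_j$. For $t\in[t_n,t_{n+1})$ we have $z(t)\le\Delta_n+r(t)$. So \eqref{eq:rbound} and \eqref{eq:Sbound}, with $b=s_r$ and $t_0=0$, give the first of the bounds
\begin{equation}\label{eq:zR}
e^{\mu t}z(t)\le3R_n,\qquad e^{\mu t}q_c(t)\le\gamma R_n/h,
\end{equation}
and the second follows from \eqref{eq:control}. Since $t_{n+3}-t_n=39h(n+1)$, \eqref{eq:deficit2} and \eqref{eq:zR} imply, for $n\ge n_0$,
\[
R_{n+2}-R_{n+1}=\Delta_{n+2}e^{\mu t_{n+3}}\le Ce^{-65\mu hn}e^{39\mu h(n+1)}R_n\le Ce^{-26\mu hn}R_{n+1}.
\]
The product $\prod_n(1+Ce^{-26\mu hn})$ converges. Also $R_{n_0+1}\le Cz(0)$, because $\Delta_j\le z(0)$. Thus $\sup_nR_n\le Cz(0)$, and \eqref{eq:zR} gives
\begin{equation}\label{eq:zdecay}
r(t)+z(t)+q_c(t)\le Cz(0)e^{-\mu t},\qquad t\ge0 .
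\end{equation}

\subsection{Convergence of the Temperature}
Let $\|\cdot\|$ be the norm of ${\cal L}_2(0,s(t))$, and let $g=q_c/(\alpha\gamma)=-u_x(0,t)\ge0$. Since $u$ vanishes at the interface, $\max_xu\le\sqrt{s_r}\,\|u_x\|$. Therefore
\begin{equation}\label{eq:L2}
\frac d{dt}\|u\|^2=-2\alpha\|u_x\|^2+2\alpha g\,u(0,t)\le-\alpha\|u_x\|^2+\alpha s_rg^2 .
\end{equation}
Because $u\ge0$, we also have
\[
3\mu\|u\|^2\le3\mu\sqrt{s_r}\,r\,\|u_x\|\le\alpha\|u_x\|^2+Cr^2 .
\]
Hence $\frac d{dt}\|u\|^2\le-3\mu\|u\|^2+C(r^2+g^2)$, and \eqref{eq:zdecay} gives
\begin{equation}\label{eq:L2decay}
\|u(\cdot,t)\|^2\le C\Psi(0)e^{-2\mu t}.
\end{equation}
Integrating \eqref{eq:L2} over $[t-h,t]$ then yields
\begin{equation}\label{eq:average}
\int_{t-h}^t\|u_x(\cdot,t')\|^2dt'\le C\Psi(0)e^{-2\mu t},\qquad t\ge h .
\end{equation}

On an interval where $g$ is constant, consider the Lyapunov functional
\[
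V=\tfrac12\|u_x\|^2-g\,u(0,t)+s_rg^2,\qquad\text{for which}\qquad \tfrac14\|u_x\|^2\le V\le\tfrac12\|u_x\|^2+s_rg^2 .
\]
Using $u_t=-\dot s\,u_x$ at the interface, we find
\[
\dot V=-\alpha\|u_{xx}\|^2-\tfrac12\dot s(t)\,u_x(s(t),t)^2\le0 .
\]
So $\|u_x(\cdot,t)\|^2\le2\|u_x(\cdot,t')\|^2+4s_rg^2$ for $t'\le t$ in such an interval. By the continuity in Lemma \ref{lem:wp}, this includes the end points. The flux switches only at multiples of $h$. Applying the last inequality at most twice, we obtain
\[
\|u_x(\cdot,t)\|^2\le4\|u_x(\cdot,t')\|^2+12s_r\sup_{[t',t]}g^2,\qquad \max\{0,t-h\}\le t'\le t .
\]
For $t\le h$ take $t'=0$. For $t>h$ average over $t'$ and use \eqref{eq:average}. With \eqref{eq:zdecay}, both cases give $\|u_x(\cdot,t)\|^2\le C\Psi(0)e^{-2\mu t}$. Together with \eqref{eq:zdecay} and \eqref{eq:L2decay}, this proves \eqref{eq:decay}. In view of Proposition \ref{prop:safe}, Theorem \ref{thm:main} is proved. \qed

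\section{Necessity of the Assumptions}\label{sec:necessity}
We now prove Theorem \ref{thm:sharp}. Since $s$ is nondecreasing, $s(t)\to s_r$ implies $s\le s_r$ for all time. By Lemma \ref{lem:lower}, the latter implies $E\le s_r$ for all time.

\emph{(i) Setpoint range and decay rate.} The inequality $E(0)\le s_r$ is \eqref{eq:feasible}. Suppose that $e^{\mu t}(s_r-s(t))\to0$. Then
\[
0\le\mu_{s(t)}-\mu\le\frac{2\mu s_r}{s_0^2}\,(s_r-s(t))
\]
is integrable on $(0,\infty)$. By \eqref{eq:lower}, $e^{\mu t}(s_r-s(t))$ is bounded below by a positive constant, which is a contradiction.

For (ii) and (iii), feed the controller the constant readings $s_0,s_0,\dots$. If it never delivers heat, then the plant with $T_0\equiv T_m$ stays at rest and produces exactly these readings. In that case the controller fails in (ii), and the conclusion of (iii) holds. Otherwise, let $[jh,(j+1)h)$ be the first interval on which it delivers a positive amount $Q$ of heat. The numbers $j$ and $Q$ depend only on the controller and $s_0$.

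\emph{(ii) The bound on the latent heat.} For $T_0\equiv T_m$ and any $\gamma$, the readings equal $s_0$ up to time $jh$. Hence $E((j+1)h)=s_0+Q/\gamma$. This exceeds $s_r$ when $\gamma<Q/(s_r-s_0)$, and then $s(t)$ does not converge to $s_r$.

\emph{(iii) Measurement errors.} Choose $N$ with $Ns_0^2/2=s_r-s_0$, and then $\alpha>0$ with $\alpha Njh\le\epsilon$. Take $u(x,0)=N(s_0-x)$, that is, $T_0=T_m+H(s_0-x)$ with $H=\alpha N/\beta$. Then $E(0)=s_r$, so \eqref{eq:feasible} holds. While the heater is off, $\dot s\le\alpha N$ by \eqref{eq:valid}. The constant readings $s_0$ are therefore correct to within $\epsilon$ up to time $jh$. With these readings, $E((j+1)h)=s_r+Q/\gamma>s_r$. This contradicts the guarantee $s\le s_r$. \qed

\section{Conclusions and Future Works}\label{sec:conclusion}
We have shown that the one-dimensional one-phase Stefan problem with unknown constant coefficients can be stabilized without overshoot from exact samples of the interface position, given only a lower bound on the latent heat per unit volume. Among nonnegative heat inputs, ignorance of the material and of the initial temperature reduces neither the set of reachable setpoints nor the exponential rate. For sampled-data controllers, the bound on the latent heat cannot be dropped.

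The numerical constants have not been optimized, and we have not studied the transient by simulation. By Theorem \ref{thm:sharp}(iii), tolerance to a fixed level of measurement error requires further prior information. Finding the least such information is left for future work, as is the extension of \eqref{eq:harnack} to two phases and to temperature-dependent coefficients.

\end{document}
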